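# Variance-Weighted Optimal Design Determines the Sample Complexity of Every Value Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Kitamura et al. (2023) showed that a variance-weighted G-optimal design is minimax optimal for linear Markov decision processes (MDPs) with a generative model. We show that this is one case of a general law. For every finite class $\mathcal F$ of action-value functions and every convex set of admissible dynamics, we determine the minimax sample complexity of estimating the optimal value function, up to a factor $O(\log|\mathcal F|)$, at every accuracy. It is the value of an optimal design problem for a *known* MDP. We assume neither linearity, Bellman completeness, nor bounded eluder dimension. When the dynamics are unrestricted, the design criterion is the variance-weighted squared Bellman error, and it also determines the sample complexity of finding a near-optimal policy. We then study the dependence on the horizon $H$. For sparse linear MDPs, every algorithm can be forced to pay $H^4$. In contrast, $H^3$ is attainable under realizability alone whenever the Bellman errors have a small star number. This follows from a pointwise form of the total variance technique.

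## 1 Introduction

Tabular MDPs can be solved to accuracy $\varepsilon$ with about $H^3/\varepsilon^2$ samples per state-action pair, where $H=(1-\gamma)^{-1}$ (Azar et al., 2013). Kitamura et al. (2023) carried this rate over to $d$-dimensional linear MDPs. They first found the design that one would use if the variance of the optimal value were known, and then showed how to learn it.

Both steps rely on linearity. Their motivation, however, was value-based deep reinforcement learning (RL), where one has a nonlinear class of value functions and little knowledge of the dynamics. This raises the question: *does variance-weighted design govern the sample complexity of arbitrary value classes?*

Section 4 answers yes. Suppose that the learner is handed a guess of the MDP, and only has to choose a design that tells it apart from the MDPs requiring a different answer. Let $\mathsf W$ be the worst-case cost of this task. We prove that the minimax sample complexity $N$ of estimating the optimal value function satisfies
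$$\mathsf W\;\lesssim\; N\;\lesssim\;\mathsf W\log(2|\mathcal F|)$$
for **each** class $\mathcal F$ and **each** convex restriction on the dynamics. The hidden constants are universal. The reason is that, once a value function is fixed, its Bellman equation is linear in the transition kernel. The MDPs that share an optimal value function therefore form a convex set, and can be tested as a single hypothesis.

Section 5 asks when the resulting rate is cubic in $H$, and gives negative and positive results. The factor $H$ that weighting saves in linear MDPs cannot be saved by any method when the features must be selected. It can be saved whenever the Bellman errors have a small star number, with no completeness assumption and no model of the variance. The rate of Kitamura et al. is a special case.

## 2 Related Work

*Table 1. Sample complexity with a generative model.*

| Result | Assumption | Bound |
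|---|---|---|
| Kitamura et al. (2023) | linear MDP, $\varepsilon\le1/H$ | $\tilde O(d^2H^3/\varepsilon^2)$ |
| Weisz et al. (2022) | linear MDP | $\Omega(d^2H^3/\varepsilon^2)$ |
| **Theorem 4.1** | any $\mathcal F$, any convex set of dynamics | $\Omega(\mathsf W)$ and $O(\mathsf W\log 2\lvert\mathcal F\rvert)$ |
| **Theorem 5.4** | realizability, star number $\mathfrak s$, $\varepsilon\le\sqrt H$ | $\tilde O(\mathfrak s\log(\lvert\Pi\rvert\lvert\mathcal F\rvert)H^3/\varepsilon^2)$ |

**Minimax RL with Function Approximation.** The tabular problem with nonadaptive sampling is understood up to constants (Zurek & Chen, 2026). For nonlinear classes, variance-weighted regression is known to be sharp under bounded eluder dimension and completeness of both first and second moments (Agarwal et al., 2023; Zhao et al., 2024). A recent preprint on offline RL (arXiv:2612.22753) also obtains the tabular horizon dependence with generative data access. Such results give sufficient conditions. They do not determine the complexity of a given class.

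**General Characterizations.** Our $\mathsf W$ is a design version of the constrained decision-estimation coefficient (Foster et al., 2021, 2023a), and a noisy analogue of the extended teaching dimension (Hegedűs, 1995). The standard bounds for that coefficient differ by the log-size of the *model* class, which grows with the number of states even for linear MDPs. Model-free variants give upper bounds (Foster et al., 2023b).

The closest works in technique are Chen & Rakhlin (2025) and Liu et al. (2025). They group models into sets and pay for the number of sets, at the price of taking convex hulls. That abstract principle is theirs. Our observation is that taking hulls costs nothing for value classes with a generative model, so the upper bound meets a lower bound for the original problem. We give a short direct proof, which combines Le Cam's (1973) tests with defensive forecasting (Vovk et al., 2005).

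**Computational Complexity.** Like Kitamura et al., we count only samples. Our algorithms enumerate $\mathcal F$ and are not computationally efficient.

## 3 Preliminaries

### 3.1 MDPs and Bellman Errors

Let $\mathcal X$ and $\mathcal A$ be finite state and action spaces, let $\mathcal Z=\mathcal X\times\mathcal A$, and let $\gamma\in[1/2,1)$. A query at $z\in\mathcal Z$ returns an outcome $y=(R,X')\sim P(\cdot|z)$. The reward $R$ lies in a finite subset of $[-1,1]$ containing $0$ and $\pm1$. No bound depends on the sizes of these sets.

We identify an MDP with its kernel $P$. We write $r$ for the mean reward, $q^P_*$ for the optimal action-value function, and $Pv$ and $\operatorname{Var}(v)$ for the conditional mean and variance of $v(X')$. Policies are stationary and deterministic. A policy $\pi$ is $\varepsilon$-optimal if $\|v_*-v_\pi\|_\infty\le\varepsilon$. The letters $c,C$ denote positive universal constants.

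For $q\in[-H,H]^{\mathcal Z}$, let $v_q(x)=\max_aq(x,a)$, and define the temporal-difference error
$$\xi_q(z,y)=R+\gamma v_q(X')-q(z).$$
It satisfies $|\xi_q|\le2H$, and for fixed $z$ it lies in an interval of length $2H$. Its mean under $P(\cdot|z)$ is the Bellman error $e_q^P(z)$, and its variance is $\sigma_q^P(z)^2$. The **variance-weighted Bellman error** is
$$I_q^P=\frac{(e_q^P)^2}{(\sigma_q^P)^2+H|e_q^P|},\qquad 0/0:=0. \tag{1}$$

A design is a distribution $\rho$ on $\mathcal Z$. With $h^2(\mu,\nu)=1-\sum\sqrt{\mu\nu}$, let
$$d_\rho(\bar P,P)=\sum_z\rho(z)\,h^2\big(\bar P(\cdot|z),P(\cdot|z)\big).$$

### 3.2 Value Classes and Admissible Dynamics

The learner knows a finite class $\mathcal F\subset[-H,H]^{\mathcal Z}$, a tolerance $\zeta\ge0$, and a closed convex set $\mathcal P$ of kernels. The true MDP lies in
$$\mathcal M=\bigcup_{q\in\mathcal F}\mathcal M_q,\qquad \mathcal M_q=\{P\in\mathcal P:\|e_q^P\|_\infty\le\zeta\}.$$
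We discard every $q$ with $\mathcal M_q=\emptyset$. When $\zeta=0$, the only assumption on $\mathcal F$ is that $q_*^P\in\mathcal F$. A positive $\zeta$ accommodates misspecification and finite nets of infinite classes.

The set $\mathcal P$ may contain all kernels. It may also impose any of the following:

- known rewards;
- a linear or linear mixture MDP with known features;
- Bellman completeness of a closed convex function class;
- a bound $P(x'|z)\le K\nu(x')$ with known $K$ and $\nu$.

We use two facts. First, each $\mathcal M_q$ is compact and **convex**, because $e_q^P$ is linear in $P$. Second, $\|q_*^P-q\|_\infty\le H\zeta$ for $P\in\mathcal M_q$, by contraction.

An answer $o$ incurs the loss $\mathcal L(o,q_*^P)$. We allow any loss that is 2-Lipschitz in its second argument in the sup norm. The main examples are
$$\mathcal L_{\rm val}(\hat q,q)=\|\hat q-q\|_\infty,\qquad \mathcal L_{\rm act}(\pi,q)=\max_x\,[v_q(x)-q(x,\pi(x))].$$
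Their versions at a single state are also allowed. Let $N(\varepsilon,\delta)$ be the smallest budget of adaptive queries with which some algorithm has loss at most $\varepsilon$, with probability at least $1-\delta$, in every $P\in\mathcal M$.

## 4 Optimal Design with General Function Approximation

### 4.1 The Design Value

A distribution $p$ over answers *fails* for $q$ if $p\{o:\mathcal L(o,q)>\varepsilon\}>1/4$. Define
$$\mathsf W(\varepsilon)=\sup_{\bar P\in\mathcal P}\ \inf_{\rho,\,p}\ \sup_{P\in\mathcal M:\ p\text{ fails for }q_*^P}\ \frac1{d_\rho(\bar P,P)},\qquad \sup\emptyset:=0. \tag{2}$$
The design and the answer are chosen with full knowledge of $\bar P$, so (2) involves no learning. Since $d_\rho\le1$, either $\mathsf W=0$ and one $p$ works for all of $\mathcal M$, or $\mathsf W\ge1$.

### 4.2 The Design-by-Forecast Algorithm

Suppose that $1\le\mathsf W<\infty$, and let $\eta=1/(2\mathsf W)$. For each $\bar P\in\mathcal P$, fix $(\rho_{\bar P},p_{\bar P})$ for which the inner supremum in (2) is at most $2\mathsf W$.

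Say that $\bar P$ *excludes* $q$ if $d_{\rho_{\bar P}}(\bar P,P)\ge\eta$ for all $P\in\mathcal M_q$. In that case, convexity of $\mathcal M_q$ and Lemma A.2 give a positive function $g_{\bar P,q}(z,y)$ with
$$\mathbb E_{\rho_{\bar P}\otimes\bar P}[g_{\bar P,q}]=1,\qquad \mathbb E_{\rho_{\bar P}\otimes P}[1/g_{\bar P,q}]\le\exp(-\eta)\quad\text{for all }P\in\mathcal M_q. \tag{3}$$
Otherwise let $g_{\bar P,q}=1$.

> **Algorithm 1 (Design-by-Forecast).** Set $w_1(q)=1$ for all $q\in\mathcal F$. For $t=1,\dots,N$:
> 1. Find a finitely supported distribution $\nu_t$ on $\mathcal P$ such that, for all $P\in\mathcal P$,
> $$\mathbb E_{\bar P\sim\nu_t}\sum_qw_t(q)\,\mathbb E_{\rho_{\bar P}\otimes P}[g_{\bar P,q}]\le\Big(1+\frac1N\Big)\sum_qw_t(q).$$
> 2. Draw $\bar P_t\sim\nu_t$ and $z_t\sim\rho_{\bar P_t}$. Query $z_t$ and observe $y_t$.
> 3. Set $w_{t+1}(q)=w_t(q)\,g_{\bar P_t,q}(z_t,y_t)$.
>
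> **Return** $\bar p=\frac1N\sum_tp_{\bar P_t}$.

The weight $w_t(q)$ is the wealth of a bettor who backs $q$ against the forecasts. The correct bettor gains whenever a forecast excludes it, while Step 1 keeps the total wealth bounded. Hence few forecasts can be wrong.

### 4.3 Sample Complexity of Design-by-Forecast

**Theorem 4.1 (Characterization).** For all $\mathcal F,\mathcal P,\zeta,\gamma$ and $\varepsilon>0$, with $\varepsilon'=\varepsilon+4H\zeta$,
$$N(\varepsilon,1/20)\ge\frac{\mathsf W(\varepsilon)}{1300},\qquad N(\varepsilon',1/3)\le C\,\mathsf W(\varepsilon)\log(2|\mathcal F|).$$
For $\mathcal L_{\rm val}$, moreover, $N(\varepsilon',\delta)\le C\,\mathsf W(\varepsilon)\log(2|\mathcal F|/\delta)$ for every $\delta\in(0,1)$.

The proof is in Appendix B. For value estimation with $\zeta=0$, both bounds thus hold at the same accuracy and the same confidence.

The logarithm cannot be removed. Take one state with $m$ actions, with reward $-1$ below an unknown threshold and $+1$ from it onward. Let $\mathcal P$ be the convex hull of these MDPs. A design on the two actions around the median threshold of $\bar P$ shows that $\mathsf W(1/2)=O(1)$ for $\mathcal L_{\rm val}$. Yet each query reveals one bit, so $\Omega(\log m)$ queries are needed.

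The upper bound also holds if an adversary picks a new kernel from the same $\mathcal M_q$ before every round. In the minimax sense, therefore, having one fixed MDP to resample or to model is worth at most a factor $O(\log|\mathcal F|)$.

### 4.4 The Design Criterion Is the Variance-Weighted Bellman Error

We now evaluate (2) when nothing is known about the dynamics. Two absorbing states fix the scale of the values.

**Assumption 4.2 (Unrestricted dynamics).** We have $\zeta=0$. The set $\mathcal P$ consists of all kernels in which two given states $x_\pm$ are absorbing with rewards $\pm1$. Each $q\in\mathcal F$ equals $\pm H$ at $x_\pm$ and takes arbitrary values in $[-H/2,H/2]$ elsewhere.

**Theorem 4.3 (Variance weighting).** Under Assumption 4.2, $\mathsf V/6\le\mathsf W\le64\,\mathsf V$, where
$$\mathsf V(\varepsilon)=\sup_{\bar P\in\mathcal P}\ \inf_{\rho,\,p}\ \max_{q\in\mathcal F:\ p\text{ fails for }q}\ \Big(\sum_z\rho(z)\,I_q^{\bar P}(z)\Big)^{-1}.$$
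For $\mathcal L_{\rm val}$, one may take $p$ to be a point mass.

Thus the weights in (1) are the right ones for every class, up to universal constants.

The same quantity governs policy learning. A guarantee that is independent of the state space must survive state details that $\mathcal F$ ignores. Attach a label in $\{1,\dots,k\}$ to each state, and let the functions in $\mathcal F$ ignore it. Allow any dynamics in which the copies of $x_\pm$ are absorbing with rewards $\pm1$ and the optimal value function is in $\mathcal F$. Let $N_{\rm pol}(\varepsilon,\delta)$ be the supremum over $k$ of the minimax budget for finding an $\varepsilon$-optimal policy.

**Theorem 4.4 (Policies).** Suppose that Assumption 4.2 holds and $\varepsilon<H/2$. Let $\mathsf V_{\rm act}$ be $\mathsf V$ for the loss $\mathcal L_{\rm act}$. Then
$$N_{\rm pol}(\varepsilon,1/25)\ge c\,\mathsf V_{\rm act}(\varepsilon/H),\qquad N_{\rm pol}(\varepsilon,1/3)\le C\,\mathsf V_{\rm act}(\varepsilon/H)\log(2|\mathcal F|).$$

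Both theorems are proved in Appendix C.

## 5 Dependence on the Horizon

### 5.1 Negative Result for Sparse Features

**Proposition 5.1.** Let $m\ge2$ and $\varepsilon\le H/24$. There are features $\phi:\mathcal Z\to[-1,1]^{m+4}$ and a family of linear MDPs such that:

- each MDP uses at most five coordinates of $\phi$;
- some design $\rho_0$ has $\lambda_{\min}(\mathbb E_{\rho_0}\phi\phi^\top)\ge1/8$;
- estimating $q_*$ to accuracy $\varepsilon$ with probability $19/20$ requires $c\min\{m,H\}\,H^3/\varepsilon^2$ queries.

For $m\ge H$ the bound is $cH^4/\varepsilon^2$. This is the usual rate of *unweighted* sparse regression on $\rho_0$, because any difference $u$ of two 5-sparse functions satisfies $\|u\|_\infty^2\le80\,\mathbb E_{\rho_0}u^2$. No weighting scheme can improve its dependence on $H$.

### 5.2 Positive Result for Linear Features

An MDP is *linear Bellman complete* if its Bellman optimality operator maps the span of known features $\phi:\mathcal Z\to\mathbb R^d$ into itself. This includes linear MDPs, but does not require second moments to be linear.

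**Proposition 5.2.** Let $\mathcal P$ be the set of linear Bellman complete MDPs. For $\mathcal L_{\rm val}$ and every $\varepsilon\le H$, we have $\mathsf W(\varepsilon)\le3200\,dH^3/\varepsilon^2$. Hence $\tilde O(d^2H^3/\varepsilon^2)$ queries suffice to estimate $q_*$.

The proofs of both propositions are in Appendix D. The second is a short calculation for a known MDP, with Theorem 4.1 doing the learning.

### 5.3 Positive Result for a Small Star Number

Many structural conditions are not convex in $P$. We next give a cubic bound that uses only the structure of the true MDP.

Let $\Pi$ be a finite set of policies. A *candidate* is a pair $b=(\pi,q)\in\Pi\times\mathcal F$, with $v_b(x)=q(x,\pi(x))$. Define $\xi_b,e_b,\sigma_b,I_b$ in the true MDP as in Section 3.1, with $v_b$ in place of $v_q$. We also allow $\Pi=\{*\}$, where $v_{(*,q)}=v_q$; this case estimates $q_*$.

The total variance technique says that variances are small on average along a trajectory. The next lemma locates one pair at which the variance is small relative to a Bellman error, without looking at the MDP.

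**Lemma 5.3 (Pointwise total variance).** Let $b=(\pi,q)$ and $b'=(\pi,q')$ satisfy $\max_z(q-q')(z)\ge\Delta$, where $0<\Delta\le H$. Define their *contact point* $z$ as a maximizer of
$$q-q'+\frac{\Delta}{24H^2}(H-q')^2.$$
Then, in every MDP,
$$\max\{|e_b(z)|,|e_{b'}(z)|\}\ \ge\ \frac{\Delta}{5H}+\frac{\Delta\operatorname{Var}(v_{b'})(z)}{104H^2}.$$

Quadratic potentials of this kind are standard along trajectories (Azar et al., 2013; Chen et al., 2026). Evaluating one at a maximizer is borrowed from comparison principles for differential equations.

The **star number** (cf. Hanneke & Yang, 2015) is the largest $k$ for which there are $a\ge\varepsilon/(100H)$, candidates $b_1,\dots,b_k$ and pairs $z_1,\dots,z_k$ with
$$|e_{b_i}(z_i)|>a\quad\text{and}\quad\sum_{j\ne i}e_{b_i}(z_j)^2\le a^2\qquad\text{for all }i.$$
Summing only over $j<i$ gives the eluder dimension of the Bellman errors (Russo & Van Roy, 2013), which is at least as large.

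Let $\mathfrak s\ge1$ be a known integer bound on the star number. Set
$$J=\lceil\log_2(200H^2/\varepsilon)\rceil,\qquad K=\lceil\log_2(4J|\Pi||\mathcal F|/\delta)\rceil,\qquad T=60K.$$
Let $B$ be the least power of two with $B\ge64\mathfrak sJ$, and set
$$\iota=\log(8BT),\qquad n_0=\lceil C\iota(H^3/\varepsilon^2+H^2)\rceil.$$
A batch of $n$ samples at $z$ *rejects* $b$ if the sample mean $\bar\xi$ and unbiased sample variance $\hat\sigma^2$ of $\xi_b$ satisfy
$$|\bar\xi|>\zeta+\omega,\qquad \omega:=\sqrt{2\hat\sigma^2\iota/n}+\frac{14H\iota}{3(n-1)}.$$

> **Algorithm 2 (Contact-Point Elimination).** All candidates start active. Run the following stage for $\Delta=H,H/2,\dots$, ending with the first $\Delta\le\varepsilon/10$.
> 1. Reset the counters $s(b)=0$. A *duel* is an ordered pair of active candidates $(\pi,q),(\pi,q')$ with $\max(q-q')>\Delta$.
> 2. Repeat for $T$ epochs, or until no duel remains:
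>    - Let $\lambda(b,b')\propto2^{-s(b)-s(b')}$ be a distribution over duels.
>    - For each $j=0,\dots,\log_2B$, draw $B2^{-j}$ duels independently from $\lambda$. Take a batch of $2^jn_0$ samples at each contact point.
>    - Increase $s(b)$ by one if any batch rejects $b$. Deactivate $b$ once $s(b)=K$.
> 3. Simultaneously deactivate all candidates of each policy that has an active candidate $b$ with $v_b(x)<v_{b'}(x)-5\Delta$ for some active $b'$ and some $x$.
>
> **Return** any active candidate.

**Theorem 5.4.** Let $\varepsilon\le H$ and $\zeta\le\varepsilon/(200H\sqrt B)$. Suppose that every $\pi\in\Pi$ has a candidate with $\|e_b\|_\infty\le\zeta$, and that some $\pi^\circ\in\Pi$ is $\varepsilon/20$-optimal. With probability at least $1-\delta$, Algorithm 2 returns $(\pi,q)$ with $\|q-q_\pi\|_\infty\le\varepsilon$ and $\|v_*-v_\pi\|_\infty\le\varepsilon$. It uses
$$\tilde O\Big(\mathfrak s\,\log\frac{|\Pi||\mathcal F|}{\delta}\,\Big(\frac{H^3}{\varepsilon^2}+H^2\Big)\Big)$$
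queries, where $\tilde O$ hides logarithms of $H$, $1/\varepsilon$, $\mathfrak s$ and $K$.

**Corollary 5.5.** Under linear Bellman completeness and for $\varepsilon\le\sqrt H$, an $\varepsilon$-optimal stationary policy can be found with $\tilde O(d^2H^3/\varepsilon^2)$ queries.

This matches the lower bound of Weisz et al. (2022). The proofs are in Appendix E.

## 6 Conclusion

With a generative model, learning with a value class costs the same as designing an experiment for a known MDP, up to $\log|\mathcal F|$. Without knowledge of the dynamics, the right design criterion is the variance-weighted Bellman error.

Three limitations remain. The logarithm is substantial for nonparametric classes. Our characterization of policy learning covers unrestricted dynamics only, and its two bounds use different constant confidence levels. Finally, we do not know whether the $H^2$ term in Theorem 5.4 is necessary.

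## A Auxiliary Lemmas

**Lemma A.1 (Change of measure).** Consider an algorithm that makes $N$ queries, and let $\rho$ be its average query distribution under $\bar P$. For any kernel $P$ and event $E$,
$$\mathbb P_{\bar P}(E)\le4\,\mathbb P_P(E)+65\,N d_\rho(\bar P,P).$$

*Proof.* Work under $\bar P$. Let $U_t=\sqrt{P(y_t|z_t)/\bar P(y_t|z_t)}-1$ and $h_t^2=h^2(\bar P(\cdot|z_t),P(\cdot|z_t))$. Given the past and $z_t$, the mean of $U_t$ is $-h_t^2$ and its second moment is at most $2h_t^2$. Also, $S:=\mathbb E\sum_th_t^2=Nd_\rho(\bar P,P)$.

By the Markov and Chebyshev inequalities, the quantities
$$\sum_tU_t^2,\qquad\sum_th_t^2,\qquad\Big|\sum_t(U_t+h_t^2)\Big|$$
are all at most $1/5$, except with probability $(10+5+50)S$. On this event $|U_t|\le1/2$, so $\log(1+U_t)\ge U_t-U_t^2$. The likelihood ratio $\Lambda=\prod_t(1+U_t)^2$ is then at least $\exp(-6/5)>1/4$. The claim follows from $\mathbb P_P(E)\ge\mathbb E_{\bar P}[\Lambda\mathbf 1_E]$. ∎

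**Lemma A.2 (Testing against a convex set).** Let $\mu$ be a distribution on a finite set. Let $\mathcal K$ be a compact convex set of distributions with $h^2(\mu,\nu)\ge\eta>0$ for all $\nu\in\mathcal K$. Then some $g>0$ satisfies $\mathbb E_\mu g=1$ and $\mathbb E_\nu[1/g]\le\exp(-\eta)$ for all $\nu\in\mathcal K$.

*Proof.* The function $\mathbb E_\mu\exp(f)+\mathbb E_\nu\exp(-f)$ is convex in $f$ and affine in $\nu$. Its infimum over $f$ is $2\sum\sqrt{\mu\nu}\le2(1-\eta)$. By Sion's minimax theorem, one $f$ makes it at most $2(1-\eta/2)$ for all $\nu\in\mathcal K$. Put $g=\exp(f)/\mathbb E_\mu\exp(f)$. The AM–GM inequality gives $\mathbb E_\nu[1/g]\le(1-\eta/2)^2\le\exp(-\eta)$. ∎

**Lemma A.3 (Cost of removing a Bellman error).** Fix $q\in[-H,H]^{\mathcal Z}$, $z$ and $\bar P$. Let $\mu_0=\bar P(\cdot|z)$ and
$$\ell=\min\{h^2(\mu_0,\mu):\mathbb E_\mu\xi_q(z,\cdot)=0\}.$$
Then $\ell\ge I_q^{\bar P}(z)/64$. Under Assumption 4.2, also $\ell\le6I_q^{\bar P}(z)$ for $q\in\mathcal F$ and $\bar P\in\mathcal P$.

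*Proof.* We drop the indices. Let $\mu$ be feasible, and write
$$\mu-\mu_0=(\sqrt\mu-\sqrt{\mu_0})^2+2\sqrt{\mu_0}(\sqrt\mu-\sqrt{\mu_0}).$$
Integrating $\xi$ and applying Cauchy–Schwarz gives
$$|e|\le4Hh^2+2\sqrt{2h^2(\sigma^2+e^2)}.$$
Hence $h^2\ge|e|/(8H)$ or $h^2\ge e^2/(32(\sigma^2+e^2))$. Since $e^2\le2H|e|$, either case gives $h^2\ge I/64$.

For the upper bound, the case $e=0$ is trivial, and it includes the states $x_\pm$. By symmetry, suppose $e>0$.

- If $\sigma^2\ge2He$, take $\mu=\mu_0\cdot(1-e(\xi-e)/\sigma^2)$. This is a distribution because $|\xi-e|\le2H$, and it is feasible. Then $h^2\le\frac12\sum(\mu-\mu_0)^2/\mu_0=e^2/(2\sigma^2)\le I$.
- If $\sigma^2<2He$, mix $\mu_0$ with the outcome $(-1,x_-)$, at which $\xi\le-H/2$. A mixing weight $t\le2e/H$ makes the mean zero, and $h^2\le t\le6I$. ∎

**Lemma A.4.** If $|v|,|q|\le H$ and $e=r+\gamma Pv-q$, then
$$P(H-v)^2\ge\operatorname{Var}(v)+(H-q)^2-4H(2+|e|).$$

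*Proof.* The left side equals $\operatorname{Var}(v)+(H-Pv)^2$. Now use $|Pv-q|=|(1-\gamma)Pv-r+e|\le2+|e|$ and $0\le H-q\le2H$. ∎

## B Proof of Theorem 4.1

**Step 1: Lower bound.** Take an algorithm with budget $N$ and failure probability at most $1/20$ on $\mathcal M$. We may assume that it always makes exactly $N$ queries. Run it on an arbitrary $\bar P\in\mathcal P$, which need not lie in $\mathcal M$. Let $\rho$ be its average query distribution and $p$ the law of its answer.

If $p$ fails for $q_*^P$ with $P\in\mathcal M$, Lemma A.1 gives $1/4<4/20+65Nd_\rho(\bar P,P)$. Thus $1/d_\rho(\bar P,P)\le1300N$, and so $\mathsf W\le1300N$.

**Step 2: The forecasts exist.** Fix $t$ and define
$$G(\bar P,P)=\frac{\sum_qw_t(q)\,\mathbb E_{\rho_{\bar P}\otimes P}[g_{\bar P,q}]}{\sum_qw_t(q)}.$$
This is affine in $P$, and $G(P,P)=1$ by (3). The open sets $\{P:G(\bar P,P)<1+1/N\}$, indexed by $\bar P$, therefore cover the compact set $\mathcal P$. Take a finite subcover.

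In the game with these finitely many $\bar P$, every $P\in\mathcal P$ has a reply with payoff below $1+1/N$. Since $\mathcal P$ is convex, the minimax theorem gives a mixture $\nu_t$ that works for all $P$ at once.

**Step 3: Few forecasts exclude the truth.** Let the true kernel $P$ lie in $\mathcal M_q$. Let $L$ be the number of rounds in which $\bar P_t$ excludes $q$. Step 1 of the algorithm and (3) give, respectively,
$$\mathbb E\sum_{q'}w_{N+1}(q')\le3|\mathcal F|,\qquad \mathbb E\,\frac{\exp(\eta L)}{w_{N+1}(q)}\le1.$$
Apply Markov's inequality to both. With probability at least $1-\delta$,
$$L\le2\mathsf W\log(12|\mathcal F|/\delta^2).$$
Taking $N=\lceil48\mathsf W\log(12|\mathcal F|/\delta^2)\rceil$ gives $L\le N/24$.

**Step 4: The answer.** Suppose that $\bar P_t$ does not exclude $q$. Then some $P'\in\mathcal M_q$ has $d_{\rho_{\bar P_t}}(\bar P_t,P')<\eta$, so $p_{\bar P_t}$ does not fail for $q_*^{P'}$. Since $\|q_*^P-q_*^{P'}\|_\infty\le2H\zeta$, the losses in $P$ and $P'$ differ by at most $4H\zeta$. On the event of Step 3, therefore,
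$$\bar p\{o:\mathcal L(o,q_*^P)>\varepsilon'\}\le\tfrac14+\tfrac1{24}.$$
With $\delta=1/24$, a draw from $\bar p$ fails with probability at most $1/3$.

For $\mathcal L_{\rm val}$, return the coordinatewise median of $\bar p$ instead. More than half of the mass lies within $\varepsilon'$ of $q_*^P$, so the median does too. This holds with probability at least $1-\delta$, for any $\delta$. When $\mathsf W=0$, the same argument applies to the single distribution $p$, with no queries. ∎

## C Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* Under Assumption 4.2, the constraints defining $\mathcal M_q$ act separately on each $z$. By Lemma A.3,
$$\tfrac1{64}\,\mathbb E_\rho I_q^{\bar P}\le\min_{P\in\mathcal M_q}d_\rho(\bar P,P)\le6\,\mathbb E_\rho I_q^{\bar P}.$$
Substitute this into (2). For $\mathcal L_{\rm val}$, the coordinatewise median of $p$ is within $\varepsilon$ of every $q$ for which $p$ does not fail, so it can replace $p$. ∎

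*Proof of Theorem 4.4.* **Upper bound.** Query only states with label 1, and erase the labels of the next states. This simulates an unlabelled MDP with the same optimal value function. Theorem 4.1 gives a policy with $\mathcal L_{\rm act}\le\varepsilon/H$. Used at every label, it is $\varepsilon$-optimal.

**Traps.** For the lower bound, fix $P\in\mathcal M_q$. Call $z=(x,a)$ *bad* if $u:=v_q(x)-q(z)>\varepsilon/H$. We can change the law of the outcome at a bad $z$ while keeping $e_q(z)=0$:

- If $q(z)-\gamma v_q(x)\ge-1$, return to $x$ with this mean reward, which is at most $1/2$. A policy that plays $a$ at $x$ then loses $Hu>\varepsilon$.
- Otherwise, give reward $-1$ and move to a suitable mixture of $x$ and $x_-$. Such a policy then has value $-H$ and loses at least $H/2>\varepsilon$.

Call this change the *trap at $z$*. It leaves the optimal value function equal to $q$.

**Reduction.** Suppose that a budget $N$ achieves failure probability $1/25$ for every $k$. Given access to $P$, simulate the algorithm on $k$ disjoint copies of $P$. Return the policy $\hat\pi$ used by the most copies; at least $k|\mathcal A|^{-|\mathcal X|}$ copies use it. Let $E$ be the event that $\hat\pi$ plays a bad pair.

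Independently of this run, mark each copy with probability $\theta$, and give each marked copy a uniformly random $z\in\mathcal Z$. If that $z$ is bad, install its trap in that copy. The runs on the original and the modified MDP can be coupled to agree unless a marked copy is queried. This has probability at most $N\theta$.

If the runs agree and $E$ occurs, the algorithm fails in the modified MDP as soon as a copy using $\hat\pi$ carries the matching trap. Hence
$$\mathbb P(E)\le\tfrac1{25}+N\theta+(1-\theta/|\mathcal Z|)^{k|\mathcal A|^{-|\mathcal X|}}.$$
For small $\theta$ and then large $k$, this is at most $1/20$, uniformly in $P$. So $N$ queries suffice for $\mathcal L_{\rm act}$ at accuracy $\varepsilon/H$, and Theorems 4.1 and 4.3 apply. ∎

## D Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* The states are $x_0$, with reward $0$, and the absorbing states $x_\pm$, with rewards $\pm1$. There are *slow* actions $j\in\{1,\dots,m\}$ and *fast* actions $\beta\in\{\pm1\}^m$. Under $P_0$, a slow action at $x_0$ moves to each of $x_\pm$ with probability $1/(2H)$ and otherwise stays. A fast action moves to each of $x_\pm$ with probability $1/2$.

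Let $u_i(x_0,j)=\mathbf 1\{i=j\}$, let $u_i(x_0,\beta)=\beta_i$, and let $u_i=0$ at $x_\pm$. Put $\theta=6\varepsilon/H^2\le1/(4H)$. The MDP $P_i$ shifts probability $\theta u_i$ from $x_-$ to $x_+$.

The features are $u_1,\dots,u_m$ and four indicators: slow at $x_0$, fast at $x_0$, $x_+$ and $x_-$. Each $P_i$ uses at most five of them. Let $\rho_0$ give each of these four groups mass $1/4$, spread uniformly.

Consider a linear function with coefficients $a_{\rm s},a_{\rm f}$ on the first two indicators and $w$ on the $u_i$. Its mean square is $a_{\rm f}^2+\|w\|^2$ on the fast actions, and at least $a_{\rm s}^2/2-\|w\|^2/m$ on the slow ones. This gives the eigenvalue bound.

Under $P_0$, all values at $x_0$ are zero. Under $P_i$, repeating slow action $i$ has value $2\gamma\theta H^2/(1+\gamma)\ge4\varepsilon$. The squared Hellinger distance between $P_0$ and $P_i$ is at most $2H\theta^2$ at slow action $i$, at most $2\theta^2$ at the fast actions, and zero elsewhere. So for every $\rho$, some $i$ satisfies
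$$d_\rho(P_0,P_i)\le2\theta^2(1+H/m).$$
Apply Lemma A.1 with $\bar P=P_0$ to the event that the estimate is within $\varepsilon$ of $q_*^{P_0}$. This gives $130N\theta^2(1+H/m)\ge3/4$. ∎

*Proof of Proposition 5.2.* The set $\mathcal P$ is defined by linear constraints, so it is closed and convex. Fix $\bar P\in\mathcal P$ and give the answer $q_*^{\bar P}$.

Let $\nu$ range over the normalized discounted occupancy measures of $\bar P$, over all policies and initial pairs. Write $\nu f$ for $\mathbb E_\nu f$. The Kiefer–Wolfowitz theorem, applied to the vectors $\nu\phi$, gives a distribution $\lambda$ over these measures such that
$$\mathbb E_{\nu\sim\lambda}(\nu f)^2\ge\frac1d\max_\nu(\nu f)^2\qquad\text{for every linear }f.$$
Take $\rho=\mathbb E_\lambda\nu$.

Let $P\in\mathcal P$, and suppose that $q=q_*^P$ is more than $\varepsilon$ from the answer. Both $q$ and $e=e_q^{\bar P}$ are linear. Let $\pi$ be greedy for $q$, and let $\pi_*$ be optimal in $\bar P$. Then
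$$(\mathrm{Id}-\gamma\bar P_\pi)^{-1}e\le q_*^{\bar P}-q\le(\mathrm{Id}-\gamma\bar P_{\pi_*})^{-1}e.$$
Hence $m:=\max_\nu|\nu e|>\varepsilon/H$.

Now take any $\nu$, with policy $\pi'$. Since $\gamma\nu\bar P_{\pi'}\le\nu$,
$$\nu\bar P(H-v_q)^2\le\nu\bar P_{\pi'}(H-q)^2\le\nu(H-q)^2+4H.$$
Lemma A.4 gives $\nu\operatorname{Var}(v_q)\le12H+4H\nu|e|$. As $\sigma^2\le2+2\operatorname{Var}(v_q)$, we get $\nu(\sigma^2+H|e|)\le25H(1+\nu|e|)$. By Cauchy–Schwarz and the monotonicity of $t^2/(1+t)$,
$$\nu I_q^{\bar P}\ge\frac{(\nu|e|)^2}{25H(1+\nu|e|)}\ge\frac{(\nu e)^2}{25H(1+m)}.$$
Averaging over $\lambda$ gives
$$\mathbb E_\rho I_q^{\bar P}\ge\frac{m^2}{25dH(1+m)}\ge\frac{\varepsilon^2}{50dH^3}.$$
Lemma A.3 now bounds $\mathsf W$.

Finally, let $\zeta=\varepsilon/(4H)$, and let $\mathcal F$ be a $\zeta/2$-net of the linear functions bounded by $H$. Then $\mathcal M=\mathcal P$ and $\log|\mathcal F|=O(d\log(H/\zeta))$. Apply Theorem 4.1 and rescale $\varepsilon$. ∎

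## E Proofs for Section 5.3

### E.1 Proof of Lemma 5.3

Let $\kappa=\Delta/(24H^2)$, and let $M\ge\Delta$ be the maximum attained at $z$. The map $\varphi(t)=t-\kappa(H-t)^2$ is increasing on $[-H,H]$, and $q\le\varphi(q')+M$. Hence $v_b\le\varphi(v_{b'})+M$, both for a policy and for $*$. Taking expectations at $z$,
$$\gamma P(v_b-v_{b'})+\gamma\kappa P(H-v_{b'})^2\le\gamma M.$$
At $z$ we also have
$$\gamma P(v_b-v_{b'})=e_b-e_{b'}+M-\kappa(H-q')^2.$$
Combine these with Lemma A.4, using $(1-\gamma)(H-q')^2\le4H$ and $\gamma\ge1/2$:
$$e_{b'}-e_b\ge\frac\Delta H+\kappa\Big(\tfrac12\operatorname{Var}(v_{b'})-12H-4H|e_{b'}|\Big).$$
Since $4H\kappa\le1/6$,
$$\tfrac{13}6\max\{|e_b|,|e_{b'}|\}\ge\frac\Delta{2H}+\frac{\Delta\operatorname{Var}(v_{b'})}{48H^2}.\qquad∎$$

### E.2 Proof of Theorem 5.4

There are at most $J$ stages, and each has $\Delta>\varepsilon/20$. Throughout a stage, active candidates satisfy $\|v_b-v_{b'}\|_\infty\le10\Delta$. This is trivial in the first stage, and Step 3 of the algorithm enforces it afterwards.

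Fix an epoch and condition on the past. For a duel $\tau$, let $z_\tau$ be its contact point. Let $b_\tau$ be its member with the larger absolute Bellman error there, and put $m_\tau=|e_{b_\tau}(z_\tau)|$. By Lemma 5.3, $m_\tau\in(\varepsilon/(100H),2H]$. Define
$$X(\tau',\tau)=\min\{1,\ e_{b_{\tau'}}(z_\tau)^2/m_\tau^2\}.$$

**Step 1: Most duels are visible at other contact points.** Call $\tau'$ *isolated* if $\mathbb E_{\tau\sim\lambda}X(\tau',\tau)<2/B$. We claim that the isolated duels have mass at most $1/2$.

Suppose not. Then, for some $a\ge\varepsilon/(100H)$, the isolated duels with $m_\tau\in(a,2a]$ have mass above $1/(2J)$. Draw $\tau_1,\dots,\tau_{2\mathfrak s+1}$ independently from $\lambda$ conditioned on this set. For each $i$,
$$\mathbb E\sum_{j\ne i}X(\tau_i,\tau_j)\le2\mathfrak s\cdot\frac{4J}B\le\frac18.$$
By Markov's inequality, in some realization at least $\mathfrak s+1$ indices have this sum at most $1/4$. For them the truncation in $X$ is inactive, so
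$$\sum_{j\ne i}e_{b_{\tau_i}}(z_{\tau_j})^2\le a^2<e_{b_{\tau_i}}(z_{\tau_i})^2.$$
This contradicts the bound on the star number.

**Step 2: Visible errors are detected.** We use the empirical Bernstein inequality (Maurer & Pontil, 2009, Theorem 4). For i.i.d. variables in an interval of length $2H$, it gives $|\bar\xi-e_b|\le\omega$ except with probability $4\exp(-\iota)=1/(2BT)$. So a candidate with $\|e_b\|_\infty\le\zeta$ is rejected by a batch with probability at most $1/(2BT)$.

Conversely, suppose that $|e_b(z)|\ge2\zeta$ and $nI_b(z)\ge C\iota$. With probability at least $3/4$ we have $\hat\sigma^2\le4\sigma_b^2$, and then $\omega<|e_b(z)|/4$. Hence $b$ is rejected with probability at least $1/2$.

For $\tau=(b',b'')$, Lemma 5.3 shows that every active $b$ satisfies
$$\sigma_b(z_\tau)^2\le3\big(1+\operatorname{Var}(v_{b''})(z_\tau)+100\Delta^2\big)\le C\big(H^2m_\tau/\Delta+\Delta^2\big).$$
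The function (1) increases with $|e|$, and $m_\tau\ge\Delta/(5H)$. Therefore
$$I_{b_{\tau'}}(z_\tau)\ge\frac{X(\tau',\tau)\,m_\tau^2}{C(H^2m_\tau/\Delta+\Delta^2)}\ge\frac{c\,X(\tau',\tau)}{H^3/\varepsilon^2+H^2}.$$
If $X(\tau',\tau)\ge2^{-j}\ge1/B$, then also $|e_{b_{\tau'}}(z_\tau)|\ge m_\tau/\sqrt B\ge2\zeta$. In that case, a batch of $2^jn_0$ samples at $z_\tau$ rejects $b_{\tau'}$ with probability at least $1/2$.

**Step 3: The duels disappear.** Let $\tau'$ be a duel that is not isolated. Summed over the batches of the epoch, the probabilities of rejecting $b_{\tau'}$ total at least
$$\frac B2\,\mathbb E_\tau\sum_j2^{-j}\mathbf 1\{X\ge2^{-j}\}\ge\frac B4\,\mathbb E_\tau\big[X\mathbf 1\{X\ge1/B\}\big]\ge\frac14.$$
The batches are independent, so $s(b_{\tau'})$ increases with probability at least $1-\exp(-1/4)>1/5$.

As in diameter-based active learning (Tosh & Dasgupta, 2017), we track a potential over pairs: $\Phi=\sum_{\text{duels}}2^{-s(b)-s(b')}$. By Step 1, each epoch multiplies its expectation by at most $1-\frac12\cdot\frac15\cdot\frac12=0.95$.

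Initially $\Phi\le(|\Pi||\mathcal F|)^2$, and $\Phi\ge4^{-K}$ while a duel remains. Since $0.95^{60}<1/16$, a duel survives $T$ epochs with probability at most $(|\Pi||\mathcal F|)^24^{-K}\le\delta/(2J)$.

**Step 4: Accurate candidates survive.** For each $\pi$, fix a candidate $b_\pi$ with $\|e_{b_\pi}\|_\infty\le\zeta$. An epoch has at most $2B$ batches, so it increases $s(b_\pi)$ with conditional probability at most $1/T$. The counter reaches $K$ in a stage with probability at most $\binom TKT^{-K}\le2^{1-K}$. A union bound over policies and stages costs at most $\delta/2$.

**Step 5: Putting the steps together.** Assume the events of Steps 3 and 4. After the epochs of a stage, every active $(\pi,q)$ is within $\Delta$ of $b_\pi$. Thus $\|q-q_\pi\|_\infty\le\Delta+H\zeta\le2\Delta$.

It follows that every active $b$ has $v_b\le v_*+2\Delta$, while the active candidates of $\pi^\circ$ have $v_b\ge v_*-3\Delta$. So $\pi^\circ$ is never deactivated. Every survivor of the stage has $v_b\ge v_*-8\Delta$, and hence $v_\pi\ge v_*-10\Delta$. In the last stage $10\Delta\le\varepsilon$.

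The number of queries is at most $JT(1+\log_2B)Bn_0$, which is the stated bound. ∎

### E.3 Proof of Corollary 5.5

Set $\mathfrak s=2d$ and $\zeta=\varepsilon/(200H\sqrt B)$. Let $\mathcal F$ be a $\zeta/2$-net of the linear functions bounded by $H$. Choose its elements so that none ties two actions with different features at any state; such functions are dense. Let $\Pi$ contain one greedy policy for each element. Then $\log(|\Pi||\mathcal F|)=\tilde O(d)$, and $\Pi$ contains an $H\zeta$-optimal policy.

We use a perturbation argument (cf. Golowich & Moitra, 2024). Let $\mathcal T$ be the optimality operator, let $\pi$ be greedy for $q\in\mathcal F$, and let $q'$ be linear. For small $t>0$, the policy $\pi$ is also greedy for $q+tq'$. Hence
$$\gamma P_\pi q'=\big(\mathcal T(q+tq')-\mathcal Tq\big)/t$$
is linear, as is $r=\mathcal T0$. So every $q_\pi$ with $\pi\in\Pi$ is linear, and its nearest net point has Bellman error at most $\zeta$. All Bellman errors are linear as well.

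For a star configuration of size $k$, consider the matrix with entries $e_{b_i}(z_j)/e_{b_i}(z_i)$. It has rank at most $d$, trace $k$, and squared Frobenius norm at most $2k$. The squared trace is at most the rank times the squared Frobenius norm, so $k\le2d$. Theorem 5.4 applies. ∎
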